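\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Req}{\mathcal R}
\newcommand{\Z}{\mathbb Z}
\title{Integer Rounding and the Core\\[2pt]of Transversal Games: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study transversal games on multigraphs with finitely many vertex classes of unrestricted sizes. A requirement is a set of vectors of class counts that is closed under addition. A connector is an edge set all of whose components satisfy the requirement, and a coalition of edges is worth the largest number of disjoint connectors it contains. We prove that this number always equals the floor of its fractional relaxation if and only if the requirement is that of $S$-$T$ connectors, possibly with root classes. Spanning trees are a special case. For every other fixed requirement, core nonemptiness and core membership are NP-hard, even when the fractional value is a prescribed integer $k\ge3$. We also prove a dichotomy, over all requirements, for the existence of two disjoint connectors.
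\end{abstract}

\section{Introduction}

Let the vertices of a multigraph be divided into finitely many classes. The \emph{profile} of a vertex set records how many vertices it has in each class. A \emph{requirement} declares some profiles good, in such a way that a sum of good profiles is good. An edge set is a \emph{connector} if every component of its spanning subgraph has a good profile. In the \emph{transversal game} of the requirement, the edges are the players and a coalition earns one unit for each of the disjoint connectors it can form. Spanning trees, edge covers, parity joins, Steiner trees, point-to-point connections and partitions into trees of a prescribed minimum size all arise in this way. They are standard examples of the constrained forests of Goemans and Williamson~\cite{GW}. With two classes $S$ and $T$, the requirement that every component meet both gives the connectors of Keijsper and Schrijver~\cite{KS} and the $S$-$T$ transversal game of Liu, Xiao and Fang~\cite{LXF}.

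For example, suppose that a network of suppliers and customers also has depots, and that a contract asks for a route from every site to some supplier and to some customer. The connectors are the common spanning sets of two contractions of one graph, just as they are without depots. A cheapest connector can still be found by matroid intersection. One might therefore expect the packing theorem of~\cite{KS} and the core algorithms of~\cite{LXF} to extend. We shall see that the packing theorem fails with five depots, and that testing whether the revenue can be divided stably becomes NP-hard.

The core of a packing game is nonempty exactly when the integral and fractional packing values agree~\cite{DIN}. The algorithms for network strength games~\cite{BB} and $S$-$T$ transversal games~\cite{LXF} rest on \emph{integer rounding}: the integral value is the floor of the fractional one. This is the theorem of Tutte~\cite{Tutte} and Nash-Williams~\cite{NW} for spanning trees, and that of Keijsper and Schrijver for $S$-$T$ connectors. Packing is known to be hard for some individual requirements, including edge covers and parity joins through edge colouring~\cite{Holyer}, and Steiner trees~\cite{ACJ,Kaski}. Packing common bases of two matroids is hard~\cite{BS}, even for a graphic matroid and a partition matroid~\cite{BCK}. Approximate packing theorems are available for constrained forests~\cite{CS} and for common spanning sets~\cite{BCCLR}. These results do not determine which requirements have an exact packing theorem.

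We determine these requirements. Call a requirement \emph{bipartite} if there are disjoint sets $S$ and $T$ of classes such that the bad profiles are precisely those supported in $S$ or in $T$. We first show that every other requirement contains one of four configurations. Three of them encode edge colouring. The fourth is the depot problem, for which we construct a counterexample from $K_5$ and turn it into a gadget for vertex colouring. It follows that integer rounding holds for all instances if and only if the requirement is bipartite. For every other fixed requirement and every fixed $k\ge3$, core nonemptiness and core membership are NP-hard on instances of fractional value $k$ (Theorem~\ref{thm:main}). We then settle the existence of two disjoint connectors, which is polynomial for a larger family of \emph{multipartite} requirements and NP-hard for all others (Theorem~\ref{thm:two}).

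Throughout, parallel edges are allowed and the sizes of the classes are part of the input. Problems with a bounded number of terminals, such as the flow game with one source and one sink, are not classified here. Our results make the nucleolus NP-hard to compute for every requirement that is not bipartite, but we make no such claim under the promise that the core is nonempty.

\section{Preliminaries}

\subsection{Requirements and transversal games}
Fix a finite set $I$ of classes. A \emph{profile} is a nonzero vector in $\Z_+^I$, and we identify a class with its unit vector. A \emph{requirement} is a set $\Req$ of profiles that is closed under addition. Its members are \emph{good} and the other profiles are \emph{bad}. We assume that each class occurs in some good profile, since otherwise a vertex of that class rules out every connector. Adding good profiles then shows that every profile $x$ has a \emph{complement}, a profile $\bar x$ for which $x+\bar x$ is good. The requirement is fixed and is not part of the input.

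An instance is a loopless multigraph $G=(V,E)$ in which each vertex has a class. A nonempty vertex set is good or bad according to its profile. A set $C\subseteq E$ is a \emph{connector} if all components of $(V,C)$ are good. Write $\delta(U)$ for the cut around $U$. Since a union of good components is good, the connectors are the transversals of $\{\delta(U):U\text{ is bad}\}$. We assume that some vertex is bad, so that the empty set is not a connector. For $C\subseteq E$, let $v(C)$ be the largest number of pairwise disjoint connectors in $C$. The \emph{transversal game} is $(E,v)$.

The requirement is \emph{multipartite} if the classes can be divided into \emph{root} classes, \emph{free} classes and any number of nonempty \emph{groups}, so that a profile is bad exactly when it is a single free vertex or is supported in one group. It is \emph{bipartite} if this can be done with no free class and at most two groups. One group and a single root vertex give the network strength game. Two groups and no root class give the $S$-$T$ transversal game.

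\subsection{The core and the fractional packing value}
A \emph{fractional packing} gives nonnegative weights to the connectors, with total weight at most one on the connectors through each edge. Let $\rho$ be the maximum total weight. Thus $v(E)\le\rho$. The \emph{core} consists of the vectors $\pi\in\mathbb R^E$ with $\pi(E)=v(E)$ and $\pi(C)\ge v(C)$ for all $C\subseteq E$. As in every packing game~\cite{DIN,LXF}, it equals
\begin{equation}\label{eq:core}
 \{\pi\ge0:\ \pi(E)=v(E),\ \pi(B)\ge1\text{ for every connector }B\},
\end{equation}
and by duality it is nonempty if and only if $v(E)=\rho$.

We refer to the members of an integral packing as \emph{colours}. Two observations will be used repeatedly. A bad vertex of degree $k$ forces $\rho\le k$, and in a packing of $k$ connectors it has exactly one edge of each colour. A random connector that contains each edge with probability $1/k$ shows that $\rho\ge k$.

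\subsection{Labelled graphs}
In a \emph{labelled graph}, each vertex carries an arbitrary profile, and the profile of a set is the sum of its labels. Connectors and packings are defined as before.

\begin{lemma}\label{lem:contract}
Suppose that $G[W]$ has $K$ disjoint spanning trees. Label the contracted vertex of $G/W$ with the profile of $W$, and suppose that $G/W$ has a bad vertex. Every integral or fractional packing in $G$ gives one of the same value in $G/W$. The converse holds for packings of value at most $K$.
\end{lemma}
\begin{proof}
Contraction merges components of a connector, and a union of good components is good. Conversely, a connector of $G/W$ together with a spanning tree of $G[W]$ is a connector of $G$. Give different trees to the members of an integral packing. In a fractional packing, divide the weight of each connector equally among the $K$ trees.
\end{proof}

Replace each vertex of a labelled graph by a path with the same profile, taking $k$ parallel copies of every path edge. By Lemma~\ref{lem:contract}, this preserves the answer to the question whether $v(E)\ge k$, and a graph with $\rho=k$ yields an instance with $\rho=k$. All our labels have polynomial size in unary, so it suffices to construct labelled graphs.

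\section{The structure of requirements}

\subsection{Obstructions to bipartite requirements}
We use the following configurations. The profiles in a configuration need not be distinct.
\begin{itemize}
 \item A \emph{triangle}: $x,y,z$ are bad, while $x+y$, $y+z$ and $x+z$ are good.
 \item A \emph{relay}: $g$ is good, while $x$, $g+x$ and $g+2x$ are bad.
 \item A \emph{fork}: $p,q,w,c,c+p,c+q$ are bad, while $c+w$ and $c+p+q$ are good.
 \item A \emph{transit triple}: a profile $ia+jb+hn$, with $i,j,h\in\Z_+$, is good exactly when $i,j\ge1$.
 \item A \emph{threshold pair}: $n,y,y+n,y+2n$ are bad, while $2y,2y+n,2y+2n,3y$ are good.
\end{itemize}
A requirement is \emph{monotone} if $g+x$ is good for every good $g$ and every profile $x$.

\begin{lemma}\label{lem:monotone}
A monotone requirement is multipartite or has a fork, a transit triple or a threshold pair.
\end{lemma}
\begin{proof}
Suppose that there is no fork. A minimal good profile with at least three vertices can be written as a sum $c+p+q$ of three profiles, and this gives a fork with $w=p+q$. Hence every minimal good profile has at most two vertices.

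Let the root classes be the good classes. Call two bad classes, possibly equal, \emph{compatible} if their sum is good. A profile is then good exactly when it contains a root or two vertices of compatible classes. Call a bad class \emph{terminal} if it is compatible with some bad class.

Let $c$ be terminal and compatible with $w$. If the bad classes $p$ and $q$ are both incompatible with $c$, then they are incompatible with each other, since otherwise we have a fork. Taking $p=q$ shows that a class compatible with itself is compatible with every terminal class. Call such classes free. On the remaining terminal classes, incompatibility is an equivalence relation. Take its equivalence classes as the groups.

If every bad class is terminal, the requirement is multipartite. If none is terminal, it is multipartite with the bad classes in one group. Otherwise there are a terminal class and a bad class $n$ that is not terminal. A free class $y$ forms a threshold pair with $n$. If there is no free class, two compatible classes $a,b$ form a transit triple with $n$.
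\end{proof}

\begin{proposition}\label{prop:not-bipartite}
A requirement that is not bipartite has a triangle, a relay, a fork or a transit triple.
\end{proposition}
\begin{proof}
Suppose first that $g$ is good and $g+x$ is bad. Then $x$ is bad. If $g+2x$ is bad, we have a relay. Otherwise $2(g+x)=g+(g+2x)$ is good, and three copies of $g+x$ form a triangle.

If there is no such pair $g,x$, then Lemma~\ref{lem:monotone} applies. A threshold pair gives the triangle $y,y,y$. A multipartite requirement that is not bipartite has a free class or three groups, and either gives a triangle.
\end{proof}

\subsection{Obstructions to multipartite requirements}
A \emph{split} of a list of profiles divides its positions into two unordered parts, one of which may be empty. It is \emph{admissible at $c$} if, for each part, the sum of $c$ and the profiles in that part is good. We need three more configurations.
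\begin{itemize}
 \item A \emph{switch} consists of profiles $c,c'$ and bad profiles $p,q,w$ with two properties. Exactly one split of $(p,q,w)$ is admissible at $c$. At $c'$, either the admissible splits of $(p,p,p)$ are exactly those with parts of sizes one and two, or the admissible splits of $(p,p,p,p)$ are exactly those with two parts of size two.
 \item A \emph{parity profile}: for $j\ge1$, the profile $jx$ is good exactly when $j$ is even.
 \item A \emph{Steiner pair}: a profile $ig+jx$, with $i,j\in\Z_+$, is good exactly when $j=0$.
\end{itemize}

\begin{proposition}\label{prop:not-multipartite}
A requirement that is not multipartite has a switch, a transit triple, a threshold pair, a parity profile or a Steiner pair.
\end{proposition}
\begin{proof}
Assume that there is no switch. In a monotone requirement, a fork gives a switch with $c'=c+q$, so Lemma~\ref{lem:monotone} proves the assertion. We may thus assume that the requirement is not monotone.

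The choice $c'=c$ and $(p,q,w)=(x,x,2x)$ shows that the following cannot occur:
\begin{equation}\label{eq:forbidden}
\begin{gathered}
 x\text{ and }2x\text{ are bad},\qquad c+2x\text{ is good},\\
 \text{and both }c,\ c+x\text{ are bad or both }c+3x,\ c+4x\text{ are bad}.
\end{gathered}
\end{equation}
For good $g$ and bad $x$, put $J(g,x)=\{j\in\Z_+:g+jx\text{ is good}\}$. We claim that if $J=J(g,x)$ is infinite and has least nonmember $i+1$, then its members from $i$ onwards are $i,i+2,i+4,\ldots$.

Suppose that $J$ misses two consecutive integers. The first such pair is preceded by a member, so $2x$ is bad. Some such pair $h,h+1$ is followed by a member, and then $c=g+hx$ satisfies~\eqref{eq:forbidden}. Hence the nonmembers are isolated. If $h+1\notin J$ and $h+3\in J$, then $h,h+2\in J$, and we obtain a switch with $c=g+hx$, $c'=c+x$ and $p=q=w=x$. So $h+1\notin J$ implies $h+3\notin J$, which proves the claim.

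\emph{Case 1: some $J(g,x)$ is infinite and different from $\Z_+$.} After replacing $g$ by $g+ix$, the profile $g+jx$ is good exactly for even $j$. The odd multiples of $x$ are then bad. If $2x$ is good, $x$ is a parity profile. Suppose that $2x$ is bad and put $y=g+x$. Then $y$ is bad and $2y$ is good. If $3y$ is good, then $y$ and $n=2x$ form a threshold pair. If $3y$ is bad, the claim applied to $J(2y,y)$ shows that $y$ is a parity profile.

\emph{Case 2: every $J(g,x)$ is finite or equal to $\Z_+$.} Choose a good $g$ and a profile $x$ with $g+x$ bad, and write $J_m=J(mg,x)$ for $m\ge1$. The set $J_1$ is finite. If $J_m$ is finite and $J_{m+1}=\Z_+$ for some $m$, put
\[
 y=mg+(1+\max J_m)x,\qquad n=x.
\]
Every $y+jn$ is bad. For $i\ge2$, the profile $iy+jn$ contains at least $m+1$ copies of $g$ and is therefore good. This gives a threshold pair.

It remains to suppose that every $J_m$ is finite. If some $J_m$ has a positive member, then $\max J_{2m}\ge2$. Put $c=2mg+(\max J_{2m}-2)x$. Then $c+2x$ is good and $c+3x,c+4x$ are bad, so $2x$ is bad and~\eqref{eq:forbidden} holds. Consequently $J_m=\{0\}$ for all $m$. The multiples of $x$ are then bad as well, and $g,x$ is a Steiner pair.
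\end{proof}

\section{Transit vertices}\label{sec:transit}

Fix a transit triple $a,b,n$ and an integer $k\ge2$. In a graph with these three labels, let $A$ and $B$ be the sets of vertices labelled $a$ and $b$. An edge set is a connector exactly when it contains a spanning tree of $G/A$ and a spanning tree of $G/B$.

\subsection{Rings and wires}
A \emph{ring} is a cycle of length at least three whose vertices have label $n$. A \emph{wire} from a ring vertex $r$ to a ring vertex $r'$ consists of two new vertices, labelled $b$ and $a$, joined by one \emph{middle edge}. The first is joined to $r$ by $k-1$ parallel edges, and the second is joined to $r'$ by $k-1$ parallel edges. A \emph{ring network} consists of disjoint rings and of wires, with exactly one wire starting and one wire ending at each ring vertex.

\begin{lemma}\label{lem:ring-rho}
Every ring network has $\rho=k$.
\end{lemma}
\begin{proof}
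The wire vertices are bad and have degree $k$, so $\rho\le k$. In $G/A$, each ring becomes a wheel with $k-1$ copies of every spoke. A simple wheel is the union of two disjoint spanning trees, and the other spokes form $k-2$ more. Each vertex of $B$ has $k$ edges and can be attached as a leaf to each tree. Thus $E$ is partitioned into $k$ spanning trees of $G/A$, and by symmetry into $k$ spanning trees of $G/B$.

The vector $\one/k$ therefore lies in the base polytopes of both graphic matroids. By Edmonds' theorem~\cite{EdmondsPoly}, the intersection of two base polytopes is the convex hull of the common bases. These are connectors, so $\rho\ge k$.
\end{proof}

In a packing of $k$ connectors, each wire vertex has one edge of each colour. Define the \emph{colour of a wire} to be the colour of its middle edge. In each of the other $k-1$ colours, the wire provides a leaf labelled $b$ at its start and a leaf labelled $a$ at its end. For a ring $r_0,\ldots,r_{t-1}$, write $\alpha_i$ for the colour of the wire ending at $r_i$ and $\beta_i$ for the colour of the wire starting there. Indices are taken modulo $t$.

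\begin{lemma}\label{lem:ring}
The following hold in a ring network.
\begin{enumerate}
 \item In every packing of $k$ connectors and on every ring, $\alpha$ is not constant and there is $\varepsilon\in\{-1,0,1\}$ such that $\beta_i=\alpha_{i+\varepsilon}$ for all $i$.
 \item Every colouring of the wires with $k$ colours in which $\alpha=\beta$ is nonconstant on each ring extends to a packing of $k$ connectors.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a packing and a ring of length $t$. A colour that uses $m$ edges of the ring has at least $t-m$ components meeting the ring. Over all colours there are at least $(k-1)t$ such components. Each needs an $a$-leaf and a $b$-leaf, and the ring has only $(k-1)t$ leaves of each kind. So each component has exactly one of each. If $\alpha$ were constant, one colour would have no $a$-leaf at the ring, which is impossible.

In each of these components, direct a path from the $a$-leaf to the $b$-leaf. These paths are edge-disjoint. At each ring vertex, $k-1$ of them arrive from leaves and $k-1$ depart to leaves. The directed ring edges therefore form a circulation, so either no ring edge is directed or all are directed the same way round.

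In the first case, the $a$-leaves and $b$-leaves at $r_i$ have the same colours, so $\beta_i=\alpha_i$. Suppose next that each edge is directed from $r_i$ to $r_{i+1}$. In the colour of this edge, the only $a$-leaf of its component comes before it and the only $b$-leaf comes after it. Thus $r_{i+1}$ has no $a$-leaf and $r_i$ has no $b$-leaf of that colour, and $\beta_i=\alpha_{i+1}$. The opposite direction gives $\beta_i=\alpha_{i-1}$.

For the second statement, give the parallel edges in each bundle of a wire the $k-1$ colours other than the colour of the wire. Give $r_{i-1}r_i$ the colour $\alpha_i$. In colour $j$, a vertex $r_i$ with $\alpha_i\ne j$ has both kinds of leaf. Every other ring vertex is joined backwards along the ring to such a vertex, because $\alpha$ is not constant. The remaining components are middle edges, which are good.
\end{proof}

\begin{example}[The pentagram]\label{ex:pentagram}
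Take one ring of length five and a wire from $r_i$ to $r_{i+2}$ for each $i$. The graph has fifteen vertices, and for $k=2$ it is a subdivision of $K_5$. A packing of $k$ connectors would give $\alpha_{i+2}=\beta_i=\alpha_{i+\varepsilon}$ for all $i$. Since $2-\varepsilon$ is prime to five, $\alpha$ would be constant. Hence $v(E)<k=\rho$, although both $G/A$ and $G/B$ have $k$ disjoint spanning trees. The core is empty.
\end{example}

\subsection{Crossings}
Remove from the pentagram the wires starting at $r_0$ and $r_1$, and call the result a \emph{crossing}. It has two \emph{passages}. The first has entrance $r_2$ and exit $r_1$, and the second has entrance $r_3$ and exit $r_0$.

Suppose that a crossing is part of a ring network with $k$ disjoint connectors. Its three wires give $\alpha_{i+2}=\alpha_{i+\varepsilon}$ for $i=2,3,4$. With $\lambda=\alpha_2$ and $\mu=\alpha_3$, the solutions are
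\[
\begin{array}{c|c|c}
 \varepsilon&(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\alpha_4)&(\beta_0,\beta_1)\\ \hline
 0&(\mu,\lambda,\lambda,\mu,\lambda)&(\mu,\lambda)\\
 1&(\mu,\mu,\lambda,\mu,\mu)&(\mu,\lambda)\\
 -1&(\lambda,\mu,\lambda,\mu,\mu)&(\mu,\lambda)
\end{array}
\]
In every case, each passage has the same wire colour at its entrance and its exit, and $\lambda\ne\mu$ because $\alpha$ is not constant. Conversely, for any $\lambda\ne\mu$, the first row colours the three wires as Lemma~\ref{lem:ring}(2) requires.

\begin{proposition}\label{prop:transit}
If $\Req$ has a transit triple and $k\ge2$ is fixed, then deciding whether $v(E)=k$ is NP-hard on instances with $\rho=k$.
\end{proposition}
\begin{proof}
For $k\ge3$, we reduce from vertex $k$-colouring~\cite{GJ} of a graph $H$ without isolated vertices. Take one crossing for each edge of $H$ and assign one passage to each end of the edge. For each vertex of $H$, arrange its passages cyclically and run a wire from each exit to the next entrance. In a packing of $k$ connectors, the wires belonging to one vertex have a common colour, and adjacent vertices receive different colours. Conversely, a proper colouring extends to a packing by Lemma~\ref{lem:ring}(2).

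For $k=2$, we reduce from not-all-equal 3-SAT without negations~\cite{Schaefer}. Take a crossing for each occurrence of a variable and a ring of length three for each clause. Link the first passages of each variable cyclically as before. Assign to each occurrence its own vertex of the clause ring. Run a wire from the exit of its second passage to this vertex, and a wire from this vertex back to the entrance. Both wires must have the colour opposite to that of the variable. By Lemma~\ref{lem:ring}, two disjoint connectors exist exactly when the variables can be coloured with no clause constant.

In both cases $\rho=k$ by Lemma~\ref{lem:ring-rho}.
\end{proof}

The difficulty here does not come from the linear program. For these three labels, weighted matroid intersection and the ellipsoid method give in polynomial time a vector $\pi\ge0$ of total $\rho$ that pays each connector at least one. By~\eqref{eq:core}, this vector lies in the core whenever the core is nonempty.

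\section{Integer rounding and the core}

\subsection{Reductions from edge colouring}
A \emph{$k$-graph} is a $k$-regular multigraph that has a random perfect matching containing each edge with probability $1/k$. We recall a known fact.

\begin{lemma}\label{lem:kgraph}
For fixed $k\ge3$, some $k$-graph is not $k$-edge-colourable, and deciding whether a $k$-graph is $k$-edge-colourable is NP-hard.
\end{lemma}
\begin{proof}
Take the Petersen graph and replace each edge of a perfect matching $M$ by $k-2$ parallel edges. The six perfect matchings of the Petersen graph cover each edge twice, so this is a $k$-graph. A perfect matching uses zero or four of the ten edges outside $M$. Hence no $k$-edge-colouring exists.

Edge colouring $k$-regular graphs with $k$ colours is NP-complete~\cite{Holyer,LG}. Every positive instance is a $k$-graph, and membership in the perfect matching polytope can be tested in polynomial time~\cite{Sch}. An input that fails the test can be replaced by the graph above.
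\end{proof}

\begin{proposition}\label{prop:colouring}
Let $k\ge3$, and suppose that $\Req$ has a triangle, a relay or a fork. From a $k$-graph $H$ one can construct in polynomial time a labelled graph with $\rho=k$ and with a bad vertex of degree $k$, such that $v(E)=k$ if and only if $H$ is $k$-edge-colourable.
\end{proposition}
\begin{proof}
Let $M$ be a random perfect matching of $H$ with all edge probabilities $1/k$. Each construction below has a bad vertex of degree $k$, so $\rho\le k$.

\emph{A triangle.} Label the vertices of $H$ with $x$. Replace each edge by a path of length three whose inner vertices have labels $y$ and $z$, and take $k-1$ copies of the inner edge. All vertices are bad and have degree $k$, and all perfect matchings are connectors. Packings of $k$ connectors are therefore $k$-edge-colourings. The two outer edges of a path must have the same colour, so such a colouring exists exactly when $H$ has one. For the fractional packing, take the outer edges of the paths of $M$ and a uniformly chosen inner edge of every other path.

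\emph{A relay.} Label the vertices of $H$ with $x$. Subdivide each edge $e$ by a vertex $s_e$ labelled $g$. Join every $s_e$ by one edge to a new vertex $r$ labelled $|V(H)|\bar x$. Taking all three edges at $s_e$ for each edge $e$ of a perfect matching gives a connector. Indeed, one component is a sum of copies of $x+\bar x$ and $g$, and the others have profile $g$. Thus $M$ gives $\rho=k$, and a $k$-edge-colouring gives $k$ disjoint connectors.

Conversely, consider $k$ disjoint connectors. Each vertex $u$ of $H$ is a leaf in every colour. If the colour of $us_e$ did not contain $s_er$, the component of $s_e$ in this colour would have profile $g+x$ or $g+2x$. So the three edges at $s_e$ have the same colour, and these colours form a proper edge colouring of $H$.

\emph{A fork.} Let $X$ consist of the triples $(u,e,i)$, where $u$ is an end of $e\in E(H)$ and $i\in\Z_k$. Define three partitions of $X$ into blocks of size $k$:
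\[
\begin{array}{lll}
 \mathcal P_1:&\{(u,e,i):e\ni u\}&\text{for each }u\text{ and }i,\\
 \mathcal P_2:&\{(u,e,i):i\in\Z_k\}&\text{for each }e\text{ and }u\in e,\\
 \mathcal P_3:&\{(u',e,0)\}\cup\{(u,e,i):i\ne0\}&\text{for each }e=uu',\text{ in both orders}.
\end{array}
\]
Call $Z\subseteq X$ \emph{exact} if it meets every block exactly once. Comparing $\mathcal P_2$ and $\mathcal P_3$ shows that an exact set contains $(u,e,0)$ if and only if it contains $(u',e,0)$. By $\mathcal P_1$, these edges $e$ form a perfect matching. A partition of $X$ into $k$ exact sets thus gives a $k$-edge-colouring. Conversely, an edge colouring $\varphi:E(H)\to\Z_k$ gives such a partition, by assigning the colour $\varphi(e)+i$ to $(u,e,i)$.

There is always a random exact set containing each element with probability $1/k$. Take $(u,e,0)$ for both ends $u$ of each $e\in M$. At each $u$, choose a uniform bijection between the other $k-1$ edges and the nonzero indices, and take the corresponding triples.

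Now make each element of $X$ a \emph{centre} labelled $c$. Add one vertex labelled $p$ for each block of $\mathcal P_1$, one labelled $q$ for each block of $\mathcal P_2$, and $k-1$ labelled $w$ for each block of $\mathcal P_3$. Join each new vertex to the $k$ centres of its block.

An exact set $Z$ gives a connector. Each centre in $Z$ takes its $p$-edge and its $q$-edge, and in each block of $\mathcal P_3$ the other centres are matched to the $w$-vertices. Choosing these matchings uniformly for the random exact set gives $\rho=k$. For a partition into exact sets $Z_j$, $j\in\Z_k$, index the $w$-vertices of a block by the nonzero $h\in\Z_k$. Giving colour $j+h$ to the edge between vertex $h$ and the centre in $Z_j$ yields $k$ disjoint connectors.

Conversely, in a packing of $k$ connectors every vertex that is not a centre is a leaf in each colour. Since $c$, $c+p$ and $c+q$ are bad, a centre needs in each colour either a $w$-edge or both its other edges. It has only $k-1$ edges of type $w$. So one colour has its $p$-edge and $q$-edge, and each other colour has one of its $w$-edges. Let $Z_j$ consist of the centres whose $p$-edge has colour $j$. This set meets each block of $\mathcal P_1$ and $\mathcal P_2$ once. In a block of $\mathcal P_3$, exactly $k-1$ centres have a $w$-edge of colour $j$, so $Z_j$ meets this block once as well. The sets $Z_j$ are exact and partition $X$.
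\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\Req$ be a fixed requirement.
\begin{enumerate}
 \item If $\Req$ is bipartite, then every instance has $v(E)=\lfloor\rho\rfloor$. The value $v(E)$, core nonemptiness and core membership can be determined in polynomial time.
 \item If $\Req$ is not bipartite, then for every fixed $k\ge3$ some instance has $v(E)<\rho=k$. On instances with $\rho=k$, it is NP-hard to decide whether $v(E)=k$, whether the core is nonempty, and whether a given vector belongs to the core.
\end{enumerate}
In particular, integer rounding holds for all instances if and only if $\Req$ is bipartite.
\end{theorem}
\begin{proof}
The first part reduces to known results. Put the vertices of the two groups, which may be absent, into sets $S$ and $T$. Put each root vertex into $S$ and join it by $|E|$ parallel edges to a new vertex of $T$. Since $\rho\le|E|$, Lemma~\ref{lem:contract} shows that the $S$-$T$ connectors of the new graph have the same integral and fractional packing values as the original connectors. If $S$ or $T$ is empty, both values are zero. Otherwise the theorem of Keijsper and Schrijver~\cite{KS} states that the integral value is the floor of the fractional value. The fractional value and a minimum weight connector can be computed in polynomial time~\cite[Section~3]{LXF}. Giving the new edges weight zero allows us to test~\eqref{eq:core}.

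For the second part, apply Proposition~\ref{prop:not-bipartite}. A transit triple is covered by Example~\ref{ex:pentagram} and Proposition~\ref{prop:transit}. The other configurations are covered by Lemma~\ref{lem:kgraph} and Proposition~\ref{prop:colouring}. When $\rho=k$, the core is nonempty exactly when $v(E)=k$. Finally, each construction provides a bad set $U$ with $|\delta(U)|=k$. The incidence vector of $\delta(U)$ pays every connector at least one. By~\eqref{eq:core}, it belongs to the core exactly when $v(E)=k$.
\end{proof}

The coordinates of any allocation sum to $v(E)$. In the second case, it is therefore also NP-hard to compute the nucleolus, the Shapley value or a point of the least core.

\section{Two disjoint connectors}

\subsection{Multipartite requirements}
Let $\Req$ be multipartite. Divide the vertices into \emph{parts}, with one part for each group and a singleton part for each free or root vertex. Join each root by two parallel edges to a new vertex in a new part. By Lemma~\ref{lem:contract}, the question whether $v(E)\ge2$ becomes the same question for the requirement that no component lie inside one part.

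Call an edge \emph{internal} if its ends lie in the same part, and a \emph{cross edge} otherwise. For a set $W$ inside a part, let $\iota(W)$ be the number of edges it spans and $\gamma(W)$ the number of cross edges meeting it.

Suppose that $W$ is minimal subject to $|W|\ge2$ and $\iota(W)\ge2|W|-2$. Every partition of $W$ into $h\ge2$ sets is crossed by at least $2h-2$ edges, so $G[W]$ has two disjoint spanning trees~\cite{NW,Tutte}. By Lemma~\ref{lem:contract}, we may contract $W$. Such a set exists exactly when, after duplicating some internal edge, the internal edges cannot be covered by two forests. Matroid partition tests this~\cite{Sch}, and deleting vertices while the test remains positive finds a minimal set. We may thus assume that
\begin{equation}\label{eq:sparse}
 \iota(W)\le2|W|-3\qquad\text{for all }W\text{ inside a part with }|W|\ge2.
\end{equation}

The next proof follows the method of~\cite{KS}, which orients the internal edges and completes a colouring of the cross edges by branchings. The resulting objects are the mixed edge covers of~\cite{KY}. Write $d^-(W)$ for the number of arcs entering $W$.

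\begin{proposition}\label{prop:multipartite}
Under~\eqref{eq:sparse}, there are two disjoint connectors if and only if the internal edges have an orientation such that
\begin{enumerate}
 \item $d^-(u)+\gamma(u)\ge2$ for every vertex $u$,
 \item every component of the graph of cross edges that is an odd cycle contains the head of an arc.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider two disjoint connectors. In each, choose a forest of internal edges directed away from the ends of its cross edges and reaching all other vertices. Orient the remaining internal edges arbitrarily. Every vertex has, in each colour, a cross edge or an entering arc. This gives the first condition. In an odd cycle component, some vertex lacks a cross edge of one colour, which gives the second.

Conversely, take such an orientation. For a nonempty set $W$ inside a part,
\begin{equation}\label{eq:indegree}
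 d^-(W)+\gamma(W)\ge2|W|-\iota(W)\ge2,
\end{equation}
and the last inequality is strict if $|W|\ge2$. Call a strong component of the digraph of internal arcs a \emph{source} if no arc enters it. Shrink each source in the graph of cross edges. By~\eqref{eq:indegree}, each source has degree at least two, and a source of degree two is a single vertex. By the second condition, no component of the shrunken graph is an odd cycle consisting only of sources.

The edges of a connected multigraph other than an odd cycle can be coloured with two colours so that both appear at each vertex of degree at least two~\cite[Lemma~6.1.1]{BM}. In an odd cycle this is possible at all vertices but a prescribed one. Hence the cross edges can be coloured so that every source meets both colours. Let $R_j$ be the set of ends of cross edges of colour $j$.

Edmonds' theorem~\cite{EdmondsBranch} gives disjoint spanning branchings with root sets $R_1$ and $R_2$, provided that $d^-(W)\ge|\{j:R_j\cap W=\varnothing\}|$ for every nonempty $W$. It suffices to check sets inside a part. If $W$ misses both root sets, then $\gamma(W)=0$ and~\eqref{eq:indegree} applies. If $d^-(W)=0$, then $W$ contains a source and meets both. So the branchings exist, and each forms a connector with the cross edges of its colour.
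\end{proof}

The two conditions ask for distinct internal edges: $\max\{0,2-\gamma(u)\}$ at each vertex $u$, and one at each odd cycle component. The vertices of these cycles have $\gamma(u)=2$ and make no demand of their own. The conditions can therefore be tested by bipartite matching.

\subsection{The remaining requirements}

\begin{lemma}\label{lem:switch}
If $\Req$ has a switch, then deciding whether $v(E)\ge2$ is NP-hard.
\end{lemma}
\begin{proof}
According to the behaviour of $c'$, we reduce from not-all-equal 3-SAT or from 2-in-4-SAT. Both are NP-complete without negations~\cite{Schaefer}. For a variable with $d\ge1$ occurrences, arrange $2d$ centres labelled $c$ in a cycle. Join consecutive centres through vertices of degree two, labelled alternately $q$ and $w$. For each clause take two centres labelled $c'$. For the $j$th occurrence of a variable, join its centres $2j-1$ and $2j$ to the first and second centres of the clause, respectively, through vertices of degree two labelled $p$.

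In two disjoint connectors, each vertex of degree two has one edge of each colour. Such a colouring gives two connectors exactly when it induces an admissible split at every centre. At a centre labelled $c$, the colour of one edge determines the other two. Consecutive centres must then be in opposite states, and both alternating choices are feasible. Regard the colour of the $p$-edges at the odd centres as the value of the variable. The first centre of a clause sees the negated values of its variables, and the second sees the values themselves. Both splits are admissible exactly when the clause is satisfied.
\end{proof}

\begin{lemma}\label{lem:threshold}
If $\Req$ has a threshold pair, then deciding whether $v(E)\ge2$ is NP-hard.
\end{lemma}
\begin{proof}
We reduce from 3-SAT. For a variable with $d\ge1$ occurrences, take a cycle $u_0s_0u_1s_1\cdots u_{2d-1}s_{2d-1}$, with each $u_i$ labelled $n$ and each $s_i$ labelled $y$. Every cycle vertex has one more edge, its \emph{port}, leading to a vertex of degree two labelled $y$. This vertex is a leaf in both colours. \emph{Mode $0$} pairs the port of $s_i$ with that of $u_i$ for all $i$, and \emph{mode $1$} pairs it with that of $u_{i+1}$. We claim that a colouring of the ports extends to the cycle with all components good if and only if, in some mode, paired ports have different colours.

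Consider an extension. Since $n$ and $y+n$ are bad, each $u_i$ has one cycle edge of each colour. Its leaf therefore shares a component with exactly one $s_j$. Since $y$, $y+n$ and $y+2n$ are bad, each $s_j$ needs the leaf of a neighbouring $u_i$ in the colour different from that of its own port. This defines a perfect matching of the cycle, which is one of the two modes. Conversely, given a mode, give the edge from $u_i$ to its partner the colour of the port of $u_i$, and give the other cycle edge at $u_i$ the other colour. Every component meeting the cycle then has profile $2y$, $2y+n$ or $2y+2n$. This proves the claim.

To occurrence $j\in\{0,\ldots,d-1\}$ assign the port of $s_{2j}$, together with the port of $u_{2j}$ if the literal is positive and that of $u_{2j+1}$ if it is negative. Read mode $1$ as true. The two ports of a false literal are paired with each other. Those of a true literal are paired with unassigned ports.

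For each clause, link its three pairs of ports cyclically. Two of the links are paths with one inner vertex labelled $y$, and they force different colours on their ports. The third has two inner vertices labelled $y$ and forces equal colours. Its inner edge forms a good component $2y$. Join the leaf of each unassigned port to a new vertex labelled $2y$. This imposes no condition, since $2y$ and $3y$ are good.

For a choice of modes, the conditions on the ports form paths, together with one cycle for each falsified clause. Conditions along a path can always be met. Each cycle consists of five inequalities and one equality, and cannot be met with two colours. Thus $v(E)\ge2$ exactly when the formula is satisfiable.
\end{proof}

\begin{theorem}\label{thm:two}
For a fixed requirement $\Req$, deciding whether there are two disjoint connectors takes polynomial time if $\Req$ is multipartite, and is NP-hard otherwise.
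\end{theorem}
\begin{proof}
Proposition~\ref{prop:multipartite} gives the algorithm. If $\Req$ is not multipartite, apply Proposition~\ref{prop:not-multipartite}. Switches, threshold pairs and transit triples are covered by Lemmas~\ref{lem:switch} and~\ref{lem:threshold} and Proposition~\ref{prop:transit}. The other two configurations give known hard problems.

For a parity profile $x$, label all vertices of a cubic graph with $x$. A connector has only even components and so contains a spanning subgraph with all degrees odd. Two disjoint such subgraphs of a cubic graph are perfect matchings, and every perfect matching is a connector. Hence $v(E)\ge2$ exactly when the graph is $3$-edge-colourable, which is NP-hard to decide~\cite{Holyer}.

For a Steiner pair $g,x$, take a graph with $m+1\ge2$ terminals. Label one terminal $m\bar x$, the other terminals $x$, and all remaining vertices $g$. An edge set is a connector exactly when it connects all terminals. Deciding whether there are two edge-disjoint Steiner trees is NP-hard~\cite{ACJ,Kaski}.
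\end{proof}

\begin{example}[Suppliers and customers]
Take two classes, suppliers and customers. If each component must contain a vertex of each class, the requirement is bipartite and the packing value can be computed in polynomial time. If two suppliers also suffice, the supplier class is free and the requirement is multipartite. The existence of two disjoint connectors can still be decided in polynomial time, but that of three is NP-hard, and so is core nonemptiness. If each component must instead have at least as many suppliers as customers, the requirement is not monotone and hence not multipartite. Then the existence of two disjoint connectors is already NP-hard to decide.
\end{example}

\end{document}
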